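# Doubly Exponential Lower Bounds for Refining Mixed Observability Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed observability predictive state representation sorts histories by the last value of the fully observable variable. Each class then has rank at most $m$, the number of hidden states. Finer partitions can have lower rank, and in this paper we study what that improvement costs for exact models. For every $0<\varepsilon<1/2$, every $N\ge1$ and all large $m$, we construct a system with $N$ visible values, $m$ hidden states and at most $m^2$ actions. Sorting its histories by a long suffix lowers every rank to at most $\varepsilon m$. Yet every partition into at most $2^{N2^{cm}}$ classes, where $c=c(\varepsilon)>0$, leaves a class of rank at least $(1-\varepsilon)m$. For suffix partitions we give a matching upper bound: when a rank between $\varepsilon m$ and $(1-\varepsilon)m$ is attainable, the worst-case suffix length needed is $N2^{\Theta(m)}$. The construction also gives weighted automata whose linear hulls have doubly exponentially many components.

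## Introduction

The cost of learning and using a linear model of a dynamical system depends heavily on its dimension. One way to lower the dimension is to sort histories into classes and keep a separate small model for each class. This pays off only if the number of classes stays manageable.

Ong, Grinberg, and Pineau (2013) apply this idea to predictive state representations (PSRs) (Littman, Sutton, and Singh 2002) of systems with mixed observability. Suppose the fully observable component takes $N$ values and the hidden component takes $m$. A PSR may need dimension $Nm$. Their MO-PSR sorts histories by the last visible value, and their Theorem 1 shows that each of the $N$ classes has rank at most $m$.

They contrast this with memory-PSRs (James, Wolfe, and Singh 2005; James, Wessling, and Vlassis 2006), which sort histories by longer suffixes. The comparison raises a question. If a finer partition can bring the rank far below $m$, can a partition of reasonable size secure at least some of that gain?

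Our main contribution is a negative answer. For any fixed $0<\varepsilon<1/2$ and large $m$, we construct a system in which a suffix partition has ranks at most $\varepsilon m$, although doubly exponentially many classes are needed to get all ranks below $(1-\varepsilon)m$. The lower bound concerns exact rank and covers every partition, whether or not it can be updated online. We also determine the worst-case suffix length up to the constant in the exponent, and our lower bound on that length holds for approximate models too. Finally, we apply the construction to the linear hull of a weighted automaton. There, the largest published examples we know have $2^{O(d\log d)}$ components in dimension $d$.

## Technical Background

A mixed observability Markov decision process (MOMDP) (Ong et al. 2010) has a state $(x,y)\in\mathcal X\times\mathcal Y$ and a fixed initial distribution. We write $N=|\mathcal X|$ and $m=|\mathcal Y|$. After an action, the state makes a random transition and the agent observes $[o^x,o^y]$. Here $o^x$ is the new value of $x$, and the law of $o^y$ depends on the action and the new state.

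A *step* is an action together with the resulting observation, and $\Sigma$ is the set of steps. A *test* is a finite sequence of steps. A *history* is such a sequence whose observations have positive probability given its actions. The system-dynamics matrix $\mathcal D$ (Singh, James, and Rudary 2004) has a row $\mathcal D_h$ for each history $h$. Its entry $\Pr(\tau\mid h)$ is the probability of the observations in the test $\tau$ when its actions are executed after $h$.

The *rank* of a set of histories is the dimension of the span of its rows. The *width* of a partition of the histories is the largest rank of a class. If $h$ ends with visible value $x$, then

$$\Pr(\tau\mid h)=\sum_{y}\Pr(\tau\mid x,y)\Pr(y\mid h). \tag{1}$$

We call $\Pr(\cdot\mid h)$, as a distribution on $\mathcal Y$, the *belief*. By (1), histories with the same last visible value and with beliefs supported on a common set of $k$ hidden states have rank at most $k$. The case $k=m$ is the MO-PSR bound.

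The *$\ell$-memory partition* groups histories that agree in their last $\ell$ steps. Each history shorter than $\ell$ is a class by itself. This partition refines every partition by suffixes of length at most $\ell$, and its width is nonincreasing in $\ell$.

## Constructing a system that is hard to partition

The construction has two parts. We first build a counter out of tokens. Almost all tokens survive one exponentially long run, but almost none survive any run that is much longer. We then let the agent write information onto the tokens during the run. A partition of small width will have to remember much of what was written.

### Token systems

A *token system* is a finite set $Z$ of positions together with an alphabet whose letters act on $Z$ as injective partial maps. Place a token on every position and read a word from left to right. A token is lost when the current letter is undefined at its position. The surviving tokens always occupy distinct positions.

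Fix integers $q\ge8$ and $b\ge1$, and set

$$R=q^2,\qquad B=(b+1)q^5 .$$

Choose a prime $p$ with $R^2<p<2R^2$ and a set $K\subset\mathbb F_p$ of size $\lceil p/q\rceil$. Its density $\eta=|K|/p$ lies in $[1/q,2/q]$. Tokens will be lost when certain linear tests fall in $K$. The first lemma supplies tests for which $R$ different shifts of $K$ cover almost everything.

**Lemma 1.** *There are $g_1,\dots,g_B\in\mathbb F_p^{b+1}$ with the following property. For every set $\Theta\subset\mathbb F_p^{b+1}$ of size $R$, at most a fraction $2/q$ of the pairs $(j,s)\in\{1,\dots,B\}\times\mathbb F_p$ satisfy $s+g_j\cdot\theta\notin K$ for all $\theta\in\Theta$.*

*Proof:* Fix $\Theta$. Let $f(g)$ be the fraction of $s\in\mathbb F_p$ for which $s+g\cdot\Theta$ avoids $K$. For uniform $(s,g)$, the $R$ values $s+g\cdot\theta$ are uniform and pairwise independent. The number that lie in $K$ has mean $\eta R$ and variance at most $\eta R$. Chebyshev's inequality gives $\mathbb E f(g)\le 1/(\eta R)\le1/q$.

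Choose the $g_j$ independently and uniformly. By Hoeffding's (1963) inequality, the average of the $f(g_j)$ exceeds $2/q$ with probability at most $\exp(-2B/q^2)=\exp(-2(b+1)q^3)$. There are at most $\exp((b+1)q^2\ln p)$ sets $\Theta$, and $\ln p<2q$. A union bound completes the proof. ∎

**The counter.** Let $e_0,\dots,e_b$ be the standard basis of $\mathbb Z^{b+1}$, and put $e_{b+1}=e_0$. For an integer vector $v$, write $\langle v\rangle_j=g_j\cdot v\in\mathbb F_p$. For $0\le k<b$, let

$$d_k=e_k-(e_0+\dots+e_{k-1}).$$

Adding $d_k$ increments a binary number whose lowest zero is bit $k$.

The positions are

$$Z=\{(j,s,u,w): 1\le j\le B,\ \ s,u,w\in\mathbb F_p\}.$$

There are $3b$ letters. The *copy letters* $(i,\beta)$, with $0\le i<b$ and $\beta\in\{0,1\}$, have *phase* $i$. The *closing letters* $\#_k$, with $0\le k<b$, have phase $b$. Letters leave $j$ unchanged and act on the other coordinates as follows.

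1. Every letter of phase $i$ requires $w-\langle e_i\rangle_j\notin K$. It replaces $w$ by $w+\langle e_{i+1}-e_i\rangle_j$.
2. A copy letter $(i,\beta)$ also replaces $(s,u)$ by $(s-\beta\langle e_i\rangle_j,\ u+\beta\langle e_i\rangle_j)$.
3. A closing letter $\#_k$ also requires $s\notin K$. It replaces $(s,u)$ by $(u+\langle d_k\rangle_j,\ s)$.

A letter is undefined where one of its requirements fails. Every letter is injective on its domain.

Informally, $w$ checks that the phases come in order. The counter value is encoded in the location of the empty positions along $s$. A round copies this value to $u$, checks that nothing remains in $s$, and increments the copy.

### Survival of tokens

Consider a word with phases $i_1,i_2,\dots$ and a token that starts at $(j,s,u,w)$. By rule 1, the $n$-th letter tests whether $w+\langle\Gamma_n\rangle_j\notin K$, where

$$\Gamma_n=-e_{i_n}+\sum_{n'<n}\bigl(e_{i_{n'}+1}-e_{i_{n'}}\bigr). \tag{2}$$

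In particular,

$$\Gamma_{n+1}-\Gamma_n=e_{i_n+1}-e_{i_{n+1}} . \tag{3}$$

Cut the word into *rounds* after each closing letter. The last round may be unfinished. For a finished round $t$, let $\#_{k_t}$ be its closing letter, and let $v_t$ be the sum of $\beta e_i$ over its copy letters $(i,\beta)$. Define

$$\Delta_0=0,\qquad \Delta_1=-v_1,\qquad \Delta_{t+1}=\Delta_{t-1}+v_t+d_{k_t}-v_{t+1}. \tag{4}$$

Put $s_t=s$ for odd $t$ and $s_t=u$ for even $t$. By induction using rules 2 and 3, just before the $t$-th closing letter the two middle coordinates of the token are

$$\bigl(s_t+\langle\Delta_t\rangle_j,\ \ s_{t+1}+\langle\Delta_{t-1}+v_t\rangle_j\bigr).$$

So that letter also tests whether $s_t+\langle\Delta_t\rangle_j\notin K$. The token survives the word exactly when it passes all these tests.

**Lemma 2.** *The token system has the following properties.*

*(i) There is a set $Z_0$ with $(1-6/q)|Z|\le|Z_0|<|Z|$, and a word of length $L\ge2^b$, such that every token starting in $Z_0$ survives the word.*

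*(ii) At most $2|Z|/q$ tokens survive any word longer than $L'=3bR^32^b$.*

*Proof:* (i) For $t=1,\dots,2^b-1$, let round $t$ be

$$(0,\beta_0)(1,\beta_1)\cdots(b-1,\beta_{b-1})\,\#_k,$$

where $\beta_0,\dots,\beta_{b-1}$ are the bits of $t-1$ and $k$ is its lowest zero bit. The word has length $L=(b+1)(2^b-1)\ge2^b$.

By (3), every $\Gamma_n$ equals $-e_0$. Since $v_1=0$ and $v_{t+1}=v_t+d_{k_t}$, every $\Delta_t$ is zero. So all tokens survive that start in

$$Z_0=\{(j,s,u,w): s\notin K,\ u\notin K,\ w-\langle e_0\rangle_j\notin K\}.$$

This set has size $(1-\eta)^3|Z|\ge(1-6/q)|Z|$.

(ii) Take a word that more than $2|Z|/q$ tokens survive. We bound its length. Apply Lemma 1 to the starting coordinates $w$, $s$ and $u$ in turn. It shows that each of the three sequences

$$\Gamma_1,\Gamma_2,\Gamma_3,\dots,\qquad \Delta_1,\Delta_3,\Delta_5,\dots,\qquad \Delta_2,\Delta_4,\Delta_6,\dots$$

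has fewer than $R$ distinct residues modulo $p$.

We use the following observation to pass from residues to integers.

> (∗) Suppose a sequence of integer vectors has fewer than $R$ residues modulo $p$, and consecutive terms differ by at most $R$ in each coordinate. Then it has fewer than $R$ distinct terms, and any two terms differ by at most $R^2-R$ in each coordinate.

To see this, fix a coordinate and sort the values it takes. Neighbouring values differ by at most $R$. If there were $R$ or more values, the smallest $R$ would lie in an interval of length $R(R-1)<p$ and would have distinct residues. So there are fewer than $R$ values, and they lie in an interval of length at most $R^2-R<p$. Distinct terms therefore have distinct residues, which proves (∗).

*Rounds are short.* By (3) and (∗), there are fewer than $R$ distinct vectors $\Gamma_n$. Suppose some phase $i<b$ occurs $R$ times in one round. Then two of these occurrences, $n_1<n_2$, have $\Gamma_{n_1}=\Gamma_{n_2}$, and (2) gives

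$$\sum_{n_1\le n<n_2}(e_{i_n+1}-e_{i_n})=0 .$$

This forces all phases $0,\dots,b$ to occur equally often in the range $n_1\le n<n_2$. But phase $i$ occurs there and phase $b$ does not, a contradiction. Hence every round, finished or not, has at most $bR$ letters, and every coordinate of $v_t$ lies in $[0,R-1]$.

*There are few rounds.* By (4), the coordinates of $\Delta_1$, $\Delta_2$ and each $\Delta_{t+1}-\Delta_{t-1}$ are now at most $R$ in absolute value. Applying (∗) to the odd and even subsequences gives $\|\Delta_t\|_\infty\le R^2$ for all $t$.

Let $\Psi_t=\Delta_t+\Delta_{t-1}+v_t$. By (4), $\Psi_1=0$ and $\Psi_{t+1}=\Psi_t+d_{k_t}$. The linear form $\mathrm{val}(v)=\sum_{i<b}2^i v(i)$, where $v(i)$ is coordinate $i$ of $v$, equals $1$ on every $d_k$. Thus, for every finished round $t$,

$$t-1=\mathrm{val}(\Psi_t)\le(2R^2+R)(2^b-1).$$

There are therefore at most $3R^22^b$ rounds, including an unfinished one. The word has length at most $3bR^32^b$. ∎

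### From tokens to a mixed observability system

Given $N\ge1$, we define a MOMDP as follows.

1. **States.** Let $\mathcal X=\{0,\dots,N-1\}$ and $\mathcal Y=(Z\times\{0,\dots,q-1\})\cup\{\bot\}$. We call the two parts of a hidden state its *position* and its *level*. Initially $x=0$, the position is uniform on $Z_0$, and the level is $0$. The hidden value $\bot$ is absorbing.

2. **Looking.** The action `look` leaves the state unchanged and emits $o^y=y$.

3. **Writing and moving.** There is an action $(\lambda,z,\beta)$ for each letter $\lambda$, position $z$ and bit $\beta$. It does three things, in order.
   - If the current position is $z$, it *writes* $\beta$. Regard the level as the number of ones among $q-1$ bits. Each of these bits is independently overwritten by $\beta$ with probability $1/2$.
   - It increases $x$ by one modulo $N$. If the new $x$ is $0$, it applies $\lambda$ to the position. The hidden state becomes $\bot$ if $\lambda$ is undefined there.
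   - It emits $o^y=\bot$ if the hidden state is $\bot$, and $o^y=$ `ok` otherwise.

All probabilities are rational. The number of hidden states is

$$m=q|Z|+1=(b+1)q^6p^3+1, \tag{5}$$

and there are $6b|Z|+1\le m^2$ actions.

Two properties will be used. First, the `look` tests read off the belief, so the belief is a linear function of $\mathcal D_h$. Second, writing $\beta$ turns a level with distribution $\mathrm{Bin}(q-1,\xi)$ into one with distribution $\mathrm{Bin}(q-1,(\xi+\beta)/2)$.

## Complexity Analysis

We now bound the size of any partition that improves substantially on the MO-PSR. We then give an upper bound for memory partitions and an application to weighted automata.

### Number of Classes

**Lemma 3.** *Let $J=\lfloor N2^b/m\rfloor$. The system above has the following properties.*

*(a) The $N(L'+1)$-memory partition has width at most $2m/q$.*

*(b) Every partition into fewer than $2^J/q$ classes has width at least $(1-7/q)m$.*

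*(c) For $\ell<N2^b$, some class of the $\ell$-memory partition contains at least $(1-7/q)m$ histories whose beliefs are distinct point masses.*

*Proof:* (a) Singleton classes have rank one. Consider the class of a suffix of length $N(L'+1)$. If the suffix contains a `look` or an observation $\bot$, it fixes the state at that moment. It then determines the final belief and visible value, so the class has rank one.

Otherwise the suffix applies a known word of $L'+1$ letters, and the token has survived it. By Lemma 2(ii), the final position lies in a set of size at most $2|Z|/q$ that depends only on the suffix. The beliefs of the class are supported on at most $2|Z|\le2m/q$ hidden states, and (1) gives the bound.

(b) Play the word of Lemma 2(i), using each letter for $N$ consecutive actions. We call this the *long run*. It has $NL\ge J|Z_0|$ steps. All tokens from $Z_0$ survive it, so its observations are deterministic, whatever is written.

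Assign $J$ steps of the run to each token $z\in Z_0$. At those steps, write a freely chosen bit at the current position of that token. At all remaining steps, write at a position that no token from $Z_0$ occupies. Such a position exists because $|Z_0|<|Z|$.

Let $\pi(z)$ be the final position of token $z$. Its final level has distribution $\mathrm{Bin}(q-1,\xi_z)$. The $J$ bits written on it are the binary digits of

$$\xi_z\in G=\{0,\ 2^{-J},\ 2\cdot2^{-J},\ \dots,\ 1-2^{-J}\}.$$

We obtain one history $h_\xi$ for each $\xi\in G^{Z_0}$, with belief

$$\Pr\bigl((\pi(z),\nu)\mid h_\xi\bigr)=\frac1{|Z_0|}\binom{q-1}{\nu}\xi_z^{\nu}(1-\xi_z)^{q-1-\nu}.$$

The polynomials $\xi^\nu(1-\xi)^{q-1-\nu}$, for $0\le\nu<q$, span all polynomials of degree less than $q$. Hence one fixed linear map sends each row $\mathcal D_{h_\xi}$ to

$$\psi(\xi)=\Bigl(1,\ (\xi_z^{\nu})_{z\in Z_0,\ 1\le\nu<q}\Bigr)\in\mathbb R^{1+(q-1)|Z_0|}.$$

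With fewer than $2^J/q$ classes, some class contains $h_\xi$ for more than a fraction $q2^{-J}$ of the grid $G^{Z_0}$. Suppose the corresponding vectors $\psi(\xi)$ lay in a proper subspace. Then a nonzero polynomial of total degree at most $q-1$ would vanish at all these grid points. By the Schwartz–Zippel lemma (Schwartz 1980), such a polynomial vanishes on at most a fraction $(q-1)2^{-J}$ of the grid. This is a contradiction, so the class has rank at least

$$1+(q-1)|Z_0|\ \ge\ 1+(1-1/q)(1-6/q)(m-1)\ \ge\ (1-7/q)m .$$

(c) For $z\in Z_0$ and $0\le\nu<q$, form a history as follows. Take the first step of the long run, writing $1$ at $z$. Then `look`, and observe token $z$ at level $\nu$. This outcome has positive probability. Finish the long run, always writing at a position that no token from $Z_0$ would occupy, with the same choices for all $(z,\nu)$.

These histories agree in their last $NL-1\ge\ell$ steps. Their beliefs are the point masses at $(\pi(z),\nu)$. There are $q|Z_0|\ge(1-6/q)(m-1)\ge(1-7/q)m$ of them. ∎

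**Theorem 1.** *For every $0<\varepsilon<1/2$ there are $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $N\ge1$. There is a MOMDP with $N$ visible values, $m$ hidden states, at most $m^2$ actions, at most $m+1$ values of $o^y$ and rational probabilities, in which:*

*(a) the $N2^m$-memory partition has width at most $\varepsilon m$;*

*(b) every partition of the histories into at most $2^{N2^{cm}}$ classes has width at least $(1-\varepsilon)m$;*

*(c) for $\ell\le N2^{cm}$, some class of the $\ell$-memory partition contains at least $(1-\varepsilon)m$ histories for which one fixed action has deterministic and pairwise distinct outcomes.*

*Proof:* Put $q=\lceil8/\varepsilon\rceil$, $C=q^6p^3$ and $c=1/(2C)$. Let $b$ be the largest integer with $m'=(b+1)C+1\le m$. Take the system above, which has $m'$ hidden states by (5), and add $m-m'<C$ unreachable ones.

We have $m/C-3\le b\le m/C$. So for $m$ large in terms of $\varepsilon$ alone,

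$$L'+1\le2^m,\qquad (1-7/q)m'\ge(1-\varepsilon)m,\qquad 2^b/m\ge2^{cm}+\log_2q+2 .$$

The last inequality gives $J\ge N2^{cm}+\log_2q+1$ and $N2^{cm}<N2^b$, for every $N\ge1$. Each claim now follows from the corresponding part of Lemma 3. ∎

Part (c) tolerates large errors. Its histories and the matching `look` tests form an identity submatrix of $\mathcal D$. Perturbing each row by less than $1$ in $\ell_1$ norm leaves this submatrix strictly diagonally dominant, hence nonsingular. So a model that predicts the outcome of `look` to total variation error below $1/2$ after every history still needs dimension at least $(1-\varepsilon)m$ in that class.

The gap can also grow polynomially. With $q=b$, (5) gives $m=\Theta(b^{19})$. By Lemma 3, width $O(m^{18/19})$ is then attainable, while the width stays at $(1-o(1))m$ until there are $2^{N2^{\Omega(m^{1/19})}}$ classes.

### Memory Length

A standard exterior power argument shows that Theorem 1 is essentially the worst case for memory partitions.

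**Theorem 2.** *Consider a MOMDP with $N$ visible values and $m$ hidden states, and let $1\le r<m$. If some memory partition has width at most $r$, then so does the one of length $1+N\binom m{r+1}$.*

*Proof:* Let $V$ be the span of the rows of $\mathcal D$, viewed as functions on tests. For a sequence of steps $\alpha$, define $(M_\alpha f)(\tau)=f(\alpha\tau)$. Then $M_\alpha\mathcal D_h=\Pr(\alpha\mid h)\,\mathcal D_{h\alpha}$, read as zero when $h\alpha$ is not a history. So $M_\alpha V$ is the span of the rows of the histories ending in $\alpha$. Put

$$E_\ell=\sum_{|\alpha|=\ell}\ \textstyle\bigwedge^{r+1}(M_\alpha V)\ \subseteq\ \bigwedge^{r+1}V .$$

The $\ell$-memory partition has width at most $r$ exactly when $E_\ell=0$.

For a step $\sigma$ we have $M_{\sigma\alpha}V\subseteq M_\alpha V$ and $M_{\alpha\sigma}=M_\sigma M_\alpha$. Therefore

$$E_{\ell+1}\subseteq E_\ell,\qquad E_{\ell+1}=\sum_{\sigma\in\Sigma}\bigl(\textstyle\bigwedge^{r+1}M_\sigma\bigr)E_\ell .$$

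Once two consecutive spaces are equal, the chain is constant. It reaches zero by assumption, so its dimension decreases strictly until then.

Finally, each $M_\sigma V$ lies in the row space of one of the $N$ MO-PSR classes, and these spaces have dimension at most $m$. Hence $\dim E_1\le N\binom m{r+1}$, and the claim follows. ∎

Fix $\varepsilon$ and a target width $r$ with $\varepsilon m\le r<(1-\varepsilon)m$. Among systems where some memory attains width at most $r$, Theorems 1 and 2 show that the worst-case length needed is $N2^{\Theta(m)}$.

Theorem 2 also shows that both occurrences of $\varepsilon$ are necessary. If $r=o(m)$ or $r=m-o(m)$ is attainable by a memory partition, then length $N2^{o(m)}$ suffices. So with $c$ fixed, neither the width $\varepsilon m$ in Theorem 1(a) nor the loss $\varepsilon m$ in Theorem 1(c) can be replaced by $o(m)$.

### Linear Hulls of Weighted Automata

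Let $f$ be a function on words computed by a weighted automaton over $\mathbb Q$. The reachable vectors of a minimal automaton for $f$ can be identified with the rows of the Hankel matrix $(f(\alpha\tau))_{\alpha,\tau}$. The *linear hull* is the smallest finite union of subspaces containing them. Its *components* are its maximal subspaces, and its dimension is their largest dimension.

A *linear cost register automaton* is a deterministic finite automaton with linearly updated registers and linear outputs. Benalioua, Lhote, and Reynier (2024, Theorem 22) characterize these automata. One with $n$ states and $k$ registers computes $f$ if and only if a minimal weighted automaton for $f$ has an invariant union of at most $n$ subspaces, each of dimension at most $k$, containing the initial vector. The linear hull is such an invariant union.

**Corollary 1.** *Let $\varepsilon$, $c$ and $m$ be as in Theorem 1. There is a weighted automaton over $\mathbb Q$, of dimension $m$ and with at most $3m^2$ letters, whose function $f$ has the following properties.*

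*(i) Its linear hull has more than $2^{2^{cm}}$ components.*

*(ii) It is computed by a linear cost register automaton with at most $\varepsilon m$ registers, but every such automaton with fewer than $(1-\varepsilon)m$ registers has more than $2^{2^{cm}}$ states.*

*Over a two-letter alphabet, (i) holds for an automaton of dimension at most $6m^3$.*

*Proof:* Take $N=1$ in Theorem 1. Let the letters be the steps that can occur, of which there are at most $3m^2$. Let $f$ give the probability of the observations given the actions. The unnormalized belief is a linear representation of dimension $m$, and the nonzero Hankel rows are multiples of the rows of $\mathcal D$.

By Theorem 1(a), the hull has dimension at most $\varepsilon m$. Any cover of the rows by $n$ subspaces of dimension at most $k$ gives a partition into at most $n$ classes, of width at most $k$. Theorem 1(b) and the characterization above now give (i) and (ii).

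For two letters, encode the steps by binary strings of the shortest possible common length. Give value zero to words that are not concatenations of codewords. An automaton needs one copy of the $m$ coordinates for each proper prefix of a codeword, so dimension $6m^3$ suffices. Each new Hankel row is zero, or is the image of an old row under one of finitely many linear maps, one for each prefix. So the new hull has dimension at most $\varepsilon m$. The map for the empty prefix is injective, so pulling the components back covers the old rows by subspaces of dimension at most $\varepsilon m$. Theorem 1(b) applies again. ∎

## Final Discussion

The MO-PSR reaches rank at most $m$ with only $N$ classes. We have shown that, in the worst case, doubly exponentially many classes are needed to improve on $m$ by any constant factor, even when an arbitrarily large constant-factor improvement is available.

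The closest earlier work is on weighted automata. Bell and Smertnig (2023, Remarks 7 and 41) give a two-letter example of dimension $d$ whose linear hull has $2^{d-1}d!$ components, and they sketch a doubly exponential upper bound over $\mathbb Q$. Corollary 1 shows that the second exponential is necessary. It gives $2^{2^{\Omega(d)}}$ components with a quadratic alphabet and $2^{2^{\Omega(d^{1/3})}}$ with two letters. The trade-off between states and registers, which corresponds to ours between classes and width, was formulated by Benalioua, Lhote, and Reynier (2024). Theorem 2 is close to a result of Béal et al. (2026, Corollary 6.3), who give an exponential bound on the product length needed to force a drop in rank. Our version keeps the roles of $N$ and $m$ separate, and we claim no novelty for its method.

Exponentially long counters in partial automata are classical (Rystsov 1980; Martyugin 2010), and Lemma 1 is a routine argument about random linear codes. An ordinary binary counter can be made to loop at the cost of a single token. The new ingredient is the encoded counter of Lemma 2, in which one exponentially long run keeps almost every token and all sufficiently long runs lose almost every token.

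These are worst-case results, with a small constant $c=\Omega(\varepsilon^{18})$, and they do not rule out gains from memory in particular domains. The bound on the number of classes also depends on exactness. Rounding beliefs to a grid gives singly exponentially many classes of nearly equal rows, so only the bound on memory length extends to approximate models. Two questions remain open here: the best dependence of $c$ on $\varepsilon$, and whether the gap of Theorem 1 persists with a constant number of actions.
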